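# The Extended Projection Method without Convexity: A Cube-Root Threshold for the Stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's extended projection method for a monotone variational inequality VI(X, F) projects onto a convex set containing (I + βF)(X), and it converges for every β > 0. We study the method obtained by taking a nearest point of (I + βF)(X) itself. Let F be μ-strongly monotone and L-Lipschitz continuous with L/μ large, and fix the relaxation parameter α ∈ (0, 2). We prove that, in the Euclidean metric, the threshold for convergence on all such problems is of order β = (μ/L⁴)^{1/3}. Above it, the method fails in R⁴ on problems that satisfy every hypothesis of Zhao's theorem except convexity of the set projected onto. With the best fixed parameters, the worst-case number of iterations for relative accuracy ε is of exact order (L/μ)^{4/3} log(1/ε). For affine sets X, with the assumptions on F imposed only on X, we also find the exact asymptotic constant at which failure begins.

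**Key Words.** Monotone variational inequalities, extended projection methods, nonconvex projections, counterexamples, lower complexity bounds.

## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $F:X\to R^n$ be continuous. Problem VI(X, F) asks for a point $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\text{for all }x\in X.$$
For $0<\mu\le L$, we say that $F$ is of *type* $(\mu,L)$ on a set if
$$\langle F(x)-F(z),x-z\rangle\ge\mu\|x-z\|^2,\qquad \|F(x)-F(z)\|\le L\|x-z\|$$
for all $x,z$ in that set. If this holds on $X$, there is exactly one solution. We write $\kappa=L/\mu$.

The classical iteration $x^{k+1}=P_X[x^k-\beta F(x^k)]$ converges on this class for $\beta<2\mu/L^2$, and it reaches relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps (Ref. 1). The extragradient method allows $\beta$ of order $1/L$ and needs $O(\kappa\log(1/\varepsilon))$ steps (Refs. 2–3).

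Zhao (Ref. 4) rewrote the problem as a two-mapping variational inequality for
$$G(x)=x+\beta F(x),\qquad r(x)=x-P_X[x-\beta F(x)].$$
In the Euclidean metric, the resulting extended projection method is
$$G(x^{k+1})=P_K[G(x^k)-\alpha r(x^k)],\qquad 0<\alpha<2. \tag{1}$$
Here $K$ is a closed convex subset of the range of $G$ that contains $G(X)$. If $F$ is monotone on $G^{-1}(K)$ and a solution exists, then (1) converges for every $\beta>0$ (Ref. 4, Theorem 2.2).

The derivation in Ref. 4 starts from $K=G(X)$, a choice that keeps the iterates feasible and uses $F$ only on $X$. It is retained there for affine $F$. For nonlinear $F$, the set $G(X)$ is generally nonconvex and is replaced by a convex enclosure. We ask how much of the convergence theorem survives without this replacement.

For $K=R^n$, iteration (1) is relaxed Douglas–Rachford splitting, for which convergence and tight contraction factors are known (Refs. 5–7). Additional projections onto convex sets containing the solutions are also used in primal-dual splitting (Ref. 8). For nonconvex feasibility problems, Lewis, Luke and Malick (Ref. 9) and Hesse and Luke (Ref. 10) prove local convergence from an approximate projection inequality; our inequality (5) is of that kind. Our examples use a mechanism known from Solodov and Svaiter (Ref. 11): on a rotation, a fixed relative error can destroy the convergence of the proximal point method. Here every step is exact, so the error has to be produced by the shape of $G(X)$. We know of no earlier convergence theorem or counterexample for (1) with nonconvex $K=G(X)$.

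One might expect a condition such as $\beta L\le c$ to suffice, because $G$ is then close to a translation. We show that no such condition does. For large $\kappa$, the deciding quantity is $\beta^3L^4/\mu$. The method converges when this quantity is small (Theorem 2.1) and can fail whenever it is large (Theorem 2.2). The optimal iteration count is therefore of order $\kappa^{4/3}\log(1/\varepsilon)$ (Corollary 2.1). For affine $X$ and $F$ of type $(\mu,L)$ on $X$, failure begins asymptotically at $\beta^3L^4/\mu=2(2-\alpha)$ (Theorem 2.3).

Section 2 contains the algorithm, the results and their proofs. Section 3 summarizes them and states what remains open.

## 2. Feasible Extended Projection Method

**Algorithm 2.1.**

Step 0. Choose $\alpha\in(0,2)$, $\beta>0$ and $x^0\in X$; set $k=0$.

Step 1. Choose
$$x^{k+1}\in\operatorname*{argmin}_{x\in X}\|G(x)-G(x^k)+\alpha r(x^k)\|. \tag{2}$$

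Step 2. Increase $k$ by one and go to Step 1.

For monotone $F$, we have $\|G(x)-G(z)\|\ge\|x-z\|$, so the minimum in (2) is attained. Whenever the variational subproblem of Ref. 4 with $K=G(X)$ and the Euclidean metric has a solution, that solution gives the unique minimizer in (2). Any sequence generated by the algorithm is called a *run*.

In the lemmas and in the proofs of the theorems, we replace $F$ by $\beta F$. Thus $G=I+F$, and the constants of $F$ become
$$m=\beta\mu,\qquad \ell=\beta L,\qquad\text{with}\quad \ell^4/m=\beta^3L^4/\mu .$$
We use the notation
$$y^k=G(x^k),\qquad r^k=r(x^k),\qquad \nu^k=y^k-\alpha r^k-y^{k+1},\qquad\gamma=\alpha(2-\alpha).$$
The first inequality of the next lemma is standard; compare Ref. 12 and Corollary 2.1 of Ref. 4.

**Lemma 2.1.** Let $F$ be of type $(m,\ell)$ on $X$. For all $x,z\in X$,
$$\langle r(x)-r(z),G(x)-G(z)\rangle\ge\|r(x)-r(z)\|^2+m\|x-z\|^2, \tag{3}$$
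$$\langle\nu^k,z-x^{k+1}\rangle\le\ell\|\nu^k\|\,\|z-x^{k+1}\|, \tag{4}$$
$$\langle\nu^k,G(z)-y^{k+1}\rangle\le2\ell\|\nu^k\|\,\|z-x^{k+1}\|. \tag{5}$$

**Proof.** The vector $r(x)-F(x)$ is normal to $X$ at $x-r(x)$. Let $\Delta$ denote the difference of the values at $x$ and $z$. Monotonicity of the normal cone gives $\langle\Delta r-\Delta F,\Delta x-\Delta r\rangle\ge0$, which implies (3).

Put $z_t=x^{k+1}+t(z-x^{k+1})$ for $0<t\le1$. By (2),
$$2\langle\nu^k,G(z_t)-y^{k+1}\rangle\le\|G(z_t)-y^{k+1}\|^2=O(t^2).$$
The left side is at least $2t[\langle\nu^k,z-x^{k+1}\rangle-\ell\|\nu^k\|\|z-x^{k+1}\|]$. Dividing by $t$ and letting $t\to0$ proves (4). Inequality (5) follows from (4) and Lipschitz continuity. □

**Theorem 2.1.** Let $F$ be of type $(\mu,L)$ on $X$.

(a) If $0<\alpha\le1$ and $\beta^3L^4\le\mu/64$, then every run satisfies
$$\|G(x^{k+1})-G(x^*)\|^2\le(1-\alpha\beta\mu)\|G(x^k)-G(x^*)\|^2 .$$

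(b) If $1<\alpha<2$ and $\beta^3L^4\le10^{-7}(2-\alpha)^3\mu$, then every run converges to $x^*$.

**Proof.** In both cases $\ell^4\le m/64\le\ell/64$, so $\ell\le1/4$. Let $y^*=G(x^*)$ and $V_k=\|y^k-y^*\|^2$. Since $r(x^*)=0$, inequality (3) gives
$$\|y^k-\alpha r^k-y^*\|^2\le\Big[1-\frac{2\alpha m}{(1+\ell)^2}\Big]V_k-\gamma\|r^k\|^2. \tag{6}$$
In particular, $\|x^{k+1}-x^*\|\le\sqrt{V_{k+1}}\le\sqrt{V_k}+\|\nu^k\|$. Also,
$$V_{k+1}=\|y^k-\alpha r^k-y^*\|^2-\|\nu^k\|^2+2\langle\nu^k,y^*-y^{k+1}\rangle .$$
Using (5), (6) and $\ell\le1/4$, we obtain
$$V_{k+1}\le(1-\tfrac54\alpha m)V_k-\gamma\|r^k\|^2+4\ell\|\nu^k\|\sqrt{V_k}. \tag{7}$$

(a) The point $x^k-\alpha r^k$ belongs to $X$. Using it as a competitor in (2) gives $\|\nu^k\|\le\alpha\ell\|r^k\|$. The last term of (7) is therefore at most $\alpha\|r^k\|^2+4\alpha\ell^4V_k$. Since $\gamma\ge\alpha$ and $4\ell^4\le m/16$, the assertion follows.

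(b) Now $x^k-\alpha r^k$ may be infeasible, and we bound $\nu^k$ in an averaged sense. Put
$$d^k=y^{k+1}-y^k=-\alpha r^k-\nu^k,\qquad t_k=\|r^{k+1}-r^k\|.$$
The competitor $x^k-r^k$ gives $\|\nu^k\|\le(\alpha-1+\ell)\|r^k\|$, and (3) gives $t_k\le\|d^k\|$. Hence
$$\tfrac34\|r^k\|\le\|d^k\|\le4\|r^k\|,\qquad\|\nu^k\|\le2\|d^k\|,\qquad\|r^{k+1}\|\le5\|r^k\|. \tag{8}$$
Apply (5) with $z=x^k$ and (4) with $z=x^{k+1}-r^{k+1}$. By (8),
$$\|\nu^k\|^2+\alpha\langle\nu^k,r^k\rangle\le8\ell\|\nu^k\|\|r^k\|,\qquad-\langle\nu^k,r^{k+1}\rangle\le5\ell\|\nu^k\|\|r^k\|.$$
Adding $\alpha$ times the second inequality to the first yields $\|\nu^k\|\le2t_k+18\ell\|r^k\|$. Thus
$$t_k^2\ge\|\nu^k\|^2/8-81\ell^2\|r^k\|^2. \tag{9}$$

Next, take squared norms in the identity
$$d^{k+1}+(\nu^{k+1}-\nu^k)=d^k-\alpha(r^{k+1}-r^k).$$
Estimate the right side by (3), and estimate $\langle\nu^k,d^{k+1}\rangle$ and $\langle\nu^{k+1},-d^{k+1}\rangle$ by (5). Since $\|x^{k+2}-x^{k+1}\|\le\|d^{k+1}\|\le20\|r^k\|$, we get
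$$\|d^{k+1}\|^2\le\|d^k\|^2-\gamma t_k^2+80\ell(\|\nu^k\|+\|\nu^{k+1}\|)\|r^k\|.$$

Let $E_k=\|d^k\|^2-(\gamma/24)\|\nu^k\|^2$, which is nonnegative by (8). We use (9), $\gamma\le1$ and the inequality $80st\le(\gamma/24)s^2+38400\,t^2/\gamma$. With $B=10^5$, they give
$$E_{k+1}\le E_k-(\gamma/24)\|\nu^k\|^2+(B\ell^2/\gamma)\|r^k\|^2 .$$
Multiply this by $\tau=\gamma^2/(B\ell^2)$ and add (7). The terms in $\|r^k\|^2$ cancel, and maximizing over $\|\nu^k\|$ gives
$$V_{k+1}+\tau E_{k+1}\le V_k+\tau E_k-(m-96B\ell^4/\gamma^3)V_k .$$
Because $\gamma\ge2-\alpha$, the coefficient in parentheses is at least $m/25$. Hence $\sum V_k<\infty$ and $x^k\to x^*$. □

In the examples below, $X$ lies in a proper subspace. The component of $F$ orthogonal to that subspace affects neither the solution nor $r$, but it bends $G(X)$. The next lemma bounds the effect of this bending on one step.

**Lemma 2.2.** Let $X$ be a subspace, and let $F$ be continuous and monotone on $X$. Put $f=P_XF$, $h=F-f$ and $g=I+f$, and suppose that $h$ is $\Lambda$-Lipschitz continuous on $X$. Then
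$$\|g(x^{k+1})-g(x^k)+\alpha f(x^k)\|\le\alpha\Lambda^2\|f(x^k)\|.$$

**Proof.** On $X$ we have $r=f$. The mapping $g$ is continuous and strongly monotone with modulus one, so it is a bijection of $X$ with nonexpansive inverse. Put $b=g(x^k)-\alpha f(x^k)$. The point $u^+=g(x^{k+1})$ minimizes
$$\|u-b\|^2+\|h(g^{-1}(u))-h(x^k)\|^2,\qquad u\in X.$$
Let $p=\|u^+-b\|$ and $q=\|h(x^{k+1})-h(x^k)\|$. Comparison with $u=b$ gives $q\le\alpha\Lambda\|f(x^k)\|$. If $p>0$, moving a small distance $t$ from $u^+$ toward $b$ gives
$$p^2+q^2\le(p-t)^2+(q+\Lambda t)^2.$$
Letting $t\to0$ shows that $p\le\Lambda q$. □

Conversely, a single extra coordinate can produce deviations in prescribed directions.

**Lemma 2.3.** Let $Y\subseteq R^{n-1}$ be closed and convex, let $f:R^{n-1}\to R^{n-1}$ be continuous and monotone, and put $g=I+f$. Let $z_0,\dots,z_{N-1}\in Y$, where $N$ is even and indices are taken modulo $N$. Define
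$$u_k=g(z_k),\qquad b_{k+1}=u_k-\alpha\{z_k-P_Y[z_k-f(z_k)]\}.$$
Suppose that $\|u_k-b_k\|=\rho>0$ for all $k$, and that $\|u_j-u_k\|\ge S>8\rho$ for $j\ne k$.

Then there is a function $\varphi:R^{n-1}\to R$, with Lipschitz constant $\eta=\sqrt{\rho/(S-8\rho)}$, that has the following property. For
$$X=Y\times\{0\},\qquad F(z,0)=(f(z),\varphi(g(z))),$$
the only run from $(z_0,0)$ is the periodic sequence $(z_k,0)$.

**Proof.** Put $v_k=2b_k-u_k$ and $R_0=S/2-2\rho>2\rho$. Since $\|u_k-v_k\|=2\rho$, the open balls of radius $R_0$ about the points $v_k$ are disjoint. Therefore
$$\varphi(u)=\eta\sum_{k=0}^{N-1}(-1)^k\max\{R_0-\|u-v_k\|,0\}$$
is $\eta$-Lipschitz continuous, and $\varphi(u_k)=(-1)^k\eta(R_0-2\rho)$.

The step from $(z_{k-1},0)$ minimizes
$$\Phi(u)=\|u-b_k\|^2+[\varphi(u)-\varphi(u_{k-1})]^2$$
over $u\in g(Y)$. Write $t=\|u-v_k\|$. For $t\le R_0$,
$$\Phi(u)\ge(t-\rho)^2+\eta^2(2R_0-2\rho-t)^2 .$$
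Since $\eta^2(2R_0-4\rho)=\rho$, the right side has its unique minimum at $t=2\rho$, with value $2R_0\rho-3\rho^2$. For $t=2\rho$, equality holds exactly at $u=u_k$. For $t>R_0$,
$$\Phi(u)>(R_0-\rho)^2=2R_0\rho-3\rho^2+(R_0-2\rho)^2.$$
So $u_k$ is the unique minimizer. As $g$ is injective, the next iterate is $(z_k,0)$. □

We identify $R^2$ with $\mathbb C$, keeping the real inner product. For $a\in\mathbb C$ with $\operatorname{Re}a>0$, set
$$\lambda(a)=1-\frac{\alpha a}{1+a},\qquad\text{so that}\qquad1-|\lambda(a)|^2=\frac{2\alpha\operatorname{Re}a+\gamma|a|^2}{|1+a|^2}. \tag{10}$$

**Theorem 2.2.** There are absolute constants $c_0>0$ and $C_0\ge4$ such that the following hold for all $\alpha\in(0,2)$, $\beta>0$ and $0<\mu\le L$.

(a) If $\beta\mu\le c_0\min\{\beta L,1\}^4$, there are a plane $X\subset R^4$ and a mapping $F$ of type $(\mu,L)$ on all of $R^4$ such that every run, from every $x^0\in X$, satisfies
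$$\|x^k-x^*\|\ge\tfrac12\|x^0-x^*\|,\qquad\text{for all }k. \tag{11}$$

(b) If $L\ge C_0\mu$ and $\beta^3L^4\ge C_0\mu$, there are a closed convex cone $X\subset R^4$, a mapping $F$ of type $(\mu,L)$ on all of $R^4$, and a point $x^0\ne x^*$ in $X$ such that every run from $x^0$ satisfies (11).

**Proof.** (a) Let $\eta_0\le1/3$ be a sufficiently small absolute constant, and put $c_0=\eta_0^4/8$. Define
$$\eta=\eta_0\min\{\ell,1\},\qquad m_0=\eta^4/8\ge m,\qquad a=m_0+i\eta^2/2,\qquad\sigma=4\alpha\eta^4 .$$
All $O(\cdot)$ terms in this proof have absolute constants.

*Construction.* Let $\psi(s)$ be the Lebesgue measure of
$$[0,s]\cap\bigcup_{j\in\mathbb Z}\big((1-\sigma)2^j,\,2^j\big).$$
Then $\psi(2^j)=2\sigma2^j$, so $\psi(s)\le4\sigma s$. Put $\Psi(z)=\psi(|z|)z/|z|$ and $\Psi(0)=0$. This mapping is Lipschitz continuous. Almost everywhere, its Jacobian is symmetric with eigenvalues $\psi'(|z|)$ and $\psi(|z|)/|z|$, both in $[0,1]$. Hence $2\Psi-I$ is nonexpansive, that is, $\langle\Delta\Psi,\Delta z\rangle\ge|\Delta\Psi|^2$.

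On $\mathbb C^2$, let $X=\mathbb C\times\{0\}$ and
$$F(z,w)=\Big(az-\eta w+\frac\eta2\Psi(z),\ \ \eta z+i\eta\Psi(z)+\Big(m_0+\frac\eta2\Big)w\Big).$$
Then
$$\langle\Delta F,\Delta x\rangle\ge m_0\|\Delta x\|^2+\frac\eta2|i\Delta\Psi+\Delta w|^2.$$
The Lipschitz constant of $F$ is at most $|a|+\eta(1+\sqrt5/2+1/2)\le3\eta\le\ell$. Thus $F$ is of type $(m,\ell)$, and $x^*=0$.

*Size of one step.* In the notation of Lemma 2.2,
$$f(z)=az+(\eta/2)\Psi(z),\qquad h(z)=\eta z+i\eta\Psi(z),\qquad\Lambda=2\eta.$$
Consider a step from $z\ne0$ to $z^+$, and put
$$p=g(z^+)-g(z)+\alpha f(z),\qquad q=h(z^+)-h(z).$$
Since $|f(z)|=(1/2+O(\eta))\eta^2|z|$, Lemma 2.2 gives
$$|p|\le(2+O(\eta))\alpha\eta^4|z|. \tag{12}$$
Consequently, $|z^+-z|\le|g(z^+)-g(z)|=O(\alpha\eta^2|z|)$, and both $\Psi(z)$ and $\Psi(z^+)$ are $O(\alpha\eta^4|z|)$. With $\lambda=\lambda(a)$, the definition of $p$ and (10) now give
$$z^+=\lambda z+p+O(\alpha\eta^5|z|),\qquad|\lambda|\ge1-(3/8+O(\eta))\alpha\eta^4. \tag{13}$$
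For small $\eta_0$, it follows that $|z^+|\ge(1-3\alpha\eta^4)|z|$.

*No dyadic circle is crossed inward.* Suppose that $|z|\ge2^j>|z^+|$ for some integer $j$. The last bound places $|z^+|$ in the interval $((1-\sigma)2^j,2^j)$, where $\psi'=1$. Let $e=z^+/|z^+|$. The squared objective in (2) has zero derivative at $z^+$ along $e$, so
$$\langle p,(1+a+\eta/2)e\rangle+\langle q,\eta(1+i)e\rangle=0. \tag{14}$$
We have $z=|z|e+O(\eta^2|z|)$. Together with (12)–(13), this gives
$$z^+-z=-\tfrac i2\alpha\eta^2|z|e+O(\alpha\eta^4|z|),\qquad q=-\tfrac i2\alpha\eta^3|z|e+O(\alpha\eta^5|z|).$$
Substitution into (14) yields
$$\langle p,e\rangle=(1/2+O(\eta))\alpha\eta^4|z|.$$
By (12)–(13), the angle between $\lambda z$ and $e$ is $O(\alpha\eta^4)$. Hence $\langle\lambda z,e\rangle=|\lambda z|(1-O(\alpha^2\eta^8))$. Taking the inner product of the identity in (13) with $e$, we find
$$|z^+|\ge\big[1+(1/8+O(\eta))\alpha\eta^4\big]|z|>|z|,$$
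which is a contradiction. Each set $\{|z|\ge2^j\}$ is therefore invariant, and (11) follows.

(b) We first construct an example for $\ell\ge C_1(1+m)$, where $C_1\ge1$ is an absolute constant. For a small $\delta>0$, put
$$M=2m+1,\qquad\omega=(1+M)/\delta,\qquad a=M+i\omega,$$
$$Y=\{(\zeta,t)\in\mathbb C\times R:\ t\ge\delta|\zeta|\},\qquad f(\zeta,t)=(a\zeta,\,Mt+T).$$
Let $N$ be an even integer within distance one of $2\pi\omega/\alpha$. Set
$$\theta=2\pi/N=(\alpha/\omega)(1+O(\delta)),\qquad z_k=(e^{ik\theta},\delta)\in Y.$$
Choose $T>0$ so large that each $z_k-f(z_k)$ lies in the polar cone of $Y$. Then $P_Y[z_k-f(z_k)]=0$.

Since $1+a=\omega(\delta+i)$, we have $(1+a)(e^{i\theta}-1)=-\alpha(1+O(\delta))$. In the notation of Lemma 2.3,
$$u_{k+1}-b_{k+1}=\big([(1+a)(e^{i\theta}-1)+\alpha]e^{ik\theta},\ \alpha\delta\big).$$
These vectors have a common positive norm $\rho=O(\alpha\delta)$. The minimum distance between the points $u_k$ is
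$$S=|1+a|\,|e^{i\theta}-1|=\alpha(1+O(\delta)).$$
Fix an absolute $\delta$ so small that $S\ge9\rho$. Lemma 2.3 supplies a function $h=\varphi\circ g$ with Lipschitz constant at most $\Lambda=|1+a|=O(1+m)$.

Let $X=Y\times\{0\}$, and define on $R^3\times R$
$$F(z,w)=\Big(f(z),\ h(z)+\Big[m+\frac{\Lambda^2}{4(1+m)}\Big]w\Big).$$
Because $M-m=1+m$,
$$\langle\Delta F,\Delta x\rangle-m\|\Delta x\|^2\ge(1+m)\|\Delta z\|^2-\Lambda\|\Delta z\||\Delta w|+\frac{\Lambda^2|\Delta w|^2}{4(1+m)}\ge0 .$$
The Lipschitz constant of $F$ is at most $C_1(1+m)$ for an absolute $C_1\ge1$. The solution is $x^*=0$. The only run from $(z_0,0)$ is $(z_k,0)$, which has constant positive norm.

Finally, choose $C_0\ge\max\{4,\,2C_1,\,(2C_1)^4/c_0\}$. The hypotheses of (b) say that $m\le\ell/C_0$ and $m\le\ell^4/C_0$. If $\ell\ge2C_1$, then $\ell\ge C_1(1+m)$, and the example just constructed applies. If $\ell<2C_1$, then $m\le c_0\min\{\ell,1\}^4$, and part (a) applies. □

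Since $\mu$ may be arbitrarily small in part (a), no choice of $\alpha$ and $\beta$ makes Algorithm 2.1 converge on all solvable monotone $L$-Lipschitz problems. The two theorems also determine the complexity of the method.

**Corollary 2.1.** Let $\kappa\ge C_0$ and $0<\varepsilon\le1/4$. Let $k_*$ be the least $k$ for which some fixed $\alpha\in(0,2)$ and $\beta>0$ guarantee
$$\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$$
for every run on every problem with $F$ of type $(\mu,L)$ on $X$. Then, with absolute implied constants,
$$k_*=\Theta\big(\kappa^{4/3}\log(1/\varepsilon)\big).$$

**Proof.** Take $\alpha=1$ and $\beta=(\mu/L^4)^{1/3}/4$. By Theorem 2.1(a),
$$\|x^k-x^*\|\le\tfrac54\big(1-\kappa^{-4/3}/4\big)^{k/2}\|x^0-x^*\|,$$
which proves the upper bound.

For the lower bound, Theorem 2.2(b) excludes all $\beta$ with $\beta^3L^4\ge C_0\mu$. The remaining values satisfy $\beta\mu\le C_0^{1/3}\kappa^{-4/3}\le1/4$. For $X=R^4$ and $F(x)=\mu x$, each step multiplies $x^k$ by
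$$1-\alpha\beta\mu/(1+\beta\mu)\ge1-2\beta\mu\ge e^{-4\beta\mu}.$$
Hence $k_*\ge\kappa^{4/3}\log(1/\varepsilon)/(4C_0^{1/3})$. □

For affine feasible sets, Lemmas 2.2 and 2.3 agree to leading order and give the exact constant.

**Theorem 2.3.** Fix $\alpha\in(0,2)$.

(a) Let $X$ be affine, and let $F$ be of type $(\mu,L)$ on $X$. Every run converges linearly to $x^*$ if
$$\beta^3L^4(1+\beta L)^2<2(2-\alpha)\mu .$$

(b) Fix $t>2(2-\alpha)$, and let $\beta^3L^4=t\mu$. For all sufficiently large $\kappa$, there are a plane $X\subset R^3$, a mapping $F$ of type $(\mu,L)$ on $X$, and a starting point whose only run is periodic and nonconstant.

Consequently, as $\kappa\to\infty$, the infimum of the stepsizes $\beta$ for which some run fails to converge to $x^*$ on such a problem with affine $X$ is
$$(1+o(1))\,[2(2-\alpha)\mu/L^4]^{1/3}.$$

**Proof.** (a) Translate so that $x^*=0$. Then $X$ is a subspace and, in the notation of Lemma 2.2, $f(0)=0$. Put
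$$u=g(x^k),\qquad f^k=f(x^k),\qquad s=\sqrt{2(2-\alpha)m}/(1+\ell).$$
The hypothesis says that $s>\ell^2$. By the arithmetic-geometric mean inequality and $\|u\|\le(1+\ell)\|x^k\|$,
$$\|u-\alpha f^k\|^2\le\|u\|^2-\alpha\big[2m\|x^k\|^2+(2-\alpha)\|f^k\|^2\big]\le\|u\|^2-2\alpha s\|u\|\|f^k\|.$$
Thus $\|u-\alpha f^k\|\le\|u\|-\alpha s\|f^k\|$. Lemma 2.2 and $\|f^k\|\ge m\|x^k\|$ give
$$\|g(x^{k+1})\|\le\|u\|-\alpha(s-\ell^2)\|f^k\|\le\Big[1-\frac{\alpha m(s-\ell^2)}{1+\ell}\Big]\|g(x^k)\|.$$
Since $\|x^k\|\le\|g(x^k)\|$, the assertion follows.

(b) As $\kappa\to\infty$, both $\ell=(t/\kappa)^{1/3}$ and $m=\ell^4/t$ tend to zero. Take $Y=\mathbb C$ and $f(z)=az$ with $a=m+i\omega$, and put $\omega_0=\sqrt{2m/(2-\alpha)}$.

The angle $\theta=-\arg\lambda(a)$ is continuous in $\omega$, and $\theta\sim\alpha\omega$ uniformly for $\omega\in[\omega_0/2,2\omega_0]$. The ratio of consecutive even integers tends to one. We may therefore choose $\omega\sim\omega_0$ so that $\theta=2\pi/N$ with $N$ even.

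Let $z_k=e^{-ik\theta}$. Then $b_{k+1}=\lambda(a)u_k=|\lambda(a)|u_{k+1}$. By (10), Lemma 2.3 applies for large $\kappa$ with
$$\rho=|1+a|(1-|\lambda(a)|)\sim2\alpha m,\qquad S=2|1+a|\sin(\theta/2)\sim\alpha\omega_0 .$$
The resulting mapping $F$ is $m$-strongly monotone on $X$. Its squared Lipschitz constant is at most
$$|a|^2+|1+a|^2\frac{\rho}{S-8\rho}\sim\frac{2m}{\omega_0}=\sqrt{2(2-\alpha)m}.$$
For large $\kappa$, this is less than $\sqrt{tm}=\ell^2$, which proves (b).

The last assertion follows from (a) and (b), because $\beta L\to0$ uniformly when $\beta^3L^4/\mu$ is bounded and $\kappa\to\infty$. □

**Remark 2.1.** The failures in Theorem 2.2 are due to nonconvexity alone. Let $F$ be of type $(\mu,L)$ on $R^n$, and let $K\supseteq G(X)$ be closed and convex. Then (6) holds at every point, and $P_K$ does not increase the distance to $y^*$. So (1) converges linearly for every $\beta>0$. For $\alpha=1$ and $\beta=1/L$, it satisfies $V_{k+1}\le[1-1/(2\kappa)]V_k$ and needs only $O(\kappa\log(1/\varepsilon))$ iterations.

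**Remark 2.2.** Ref. 4 also allows a symmetric positive definite matrix $H$ with $0<\alpha<2\lambda_{\min}(H)$. The corresponding nearest-point step minimizes
$$\|G(x)-G(x^k)\|_H^2+2\alpha\langle r(x^k),G(x)\rangle,\qquad x\in X.$$
Theorem 2.2 remains true in $R^n$ for every such $H$ when $n\ge7$.

To see this, take orthonormal eigenvectors $e_1,\dots,e_7$ of $H$ with eigenvalues $\lambda_1\le\dots\le\lambda_7$. For $j=1,2,3$, choose a unit vector in the span of $e_j$ and $e_{8-j}$ with Rayleigh quotient $\lambda_4$. Together with $e_4$, these vectors span a four-dimensional subspace $W$ on which $\|\cdot\|_H^2=\lambda_4\|\cdot\|^2$. Place in $W$ the example for the parameter $\alpha/\lambda_4\in(0,2)$, and let $F$ act as $LI$ on $W^\perp$. Then $G(X)\subseteq W$, and the runs are those of that example.

## 3. Conclusions

The convexity of $K$ cannot be removed from the convergence theorem of Ref. 4 by taking nearest points of $G(X)$, even for strongly monotone mappings and arbitrarily small $\beta L$. For large $\kappa$ and fixed $\alpha$, convergence on all problems of type $(\mu,L)$ holds up to stepsizes of order $(\mu/L^4)^{1/3}$ and no further. The best fixed parameters give the complexity exponent $4/3$, against the exponent $2$ of the classical projection method and the exponent $1$ attainable with a convex enclosure.

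The counterexamples depend on $\alpha$ and $\beta$, and the complexity bounds count exact solutions of the nonconvex subproblem (2). The exact threshold constant has been found only for affine $X$ with the assumptions on $F$ imposed on $X$. It remains open for general convex sets and for mappings of type $(\mu,L)$ on the whole space.
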